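\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}

\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{The best-connected agents set the level of security: strategic attacks on shared information in networks with a giant component}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents who share confidential documents over a network invest in security against an adversary who observes their investments. For vertex-transitive networks, de Witte, Frasca, Overvest and Timmer predicted over-investments when little is shared and under-investments when much is shared, and suggested that general networks behave alike. We study the mixed equilibria of their game for a growing number $n$ of agents, with fixed quadratic costs and defense cost coefficient $\alpha>1$. Suppose that, with probability at least $1-n^{-2}$, dissemination creates one giant component and otherwise only components of size $n^{o(1)}$. If some agent joins the giant with probability tending to one, while every agent is isolated with probability at least $n^{-s}$ for some $s<1$, we prove that all equilibria converge, on average over the agents, to one explicit profile. If instead $k$ agents miss the giant with probability $o(1/n)$, then nobody invests more than $2/(\alpha k)+o(1)$. Consequently, investments vanish on scale-free Chung--Lu networks with exponent in $(2,3)$, for every fixed positive sharing probability. On Erd\H{o}s--R\'enyi networks of large constant mean degree, with $\alpha<3$, more sharing can turn under-investments into over-investments. We also show that the earlier formula for vertex-transitive networks can prescribe a strictly dominated action, and we find the correct limit of the symmetric equilibria when the number of documents per agent diverges. This limit is socially optimal over a whole range of parameters.
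\end{abstract}

\section{Introduction}

A confidential document can be stolen from anyone who holds a copy. Whoever protects a computer therefore protects other people too, and a classical argument concludes that security is under-provided \cite{KH,Varian}. An adversary who selects his victim creates the opposite externality, because protection pushes the attack onto somebody else. The outcome can be an arms race \cite{AMO,BDG,LSV}. A regulator should subsidize security in the first case and tax it in the second, and so needs to know which case applies to a given network.

De Witte, Frasca, Overvest and Timmer \cite{WFOT} introduced a game that contains both forces. Documents cross each link with probability $p$, agents buy protection at a quadratic cost, and an attacker seeks as many documents as possible. On vertex-transitive networks they derived a formula for the equilibrium, which gives over-investments for small $p$ and under-investments for large $p$. Supported by computations on a star, they conjectured that these insights extend to general networks. They also asked how the game could account for agents who do not know the topology.

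In this paper we analyze that game on large heterogeneous networks. The costs are fixed, the defense cost coefficient satisfies $\alpha>1$, and mixed strategies are allowed. We first show that, whenever some agent expects to hold many documents, every equilibrium is approximately described by one number: a common cap on what the attacker can expect to take from any agent.

Our main result, Theorem~\ref{thm:main}, locates this cap on networks where dissemination reliably creates one giant component and otherwise only small ones. Let $\theta_i$ be the probability that agent $i$ belongs to the giant. If $\max_i\theta_i\to1$, but each agent is isolated with probability at least $n^{-s}$ for some $s<1$, then in every equilibrium almost all agents invest approximately
\[
\Big(1-\frac{\alpha-1}{\alpha\,\theta_i}\Big)_+ .
\]
If instead $k$ agents have $1-\theta_i=o(1/n)$, then no agent invests more than $2/(\alpha k)+o(1)$. A vanishing fraction of the agents can thus switch off the investments of the whole network.

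The conjectured picture fails on standard random networks. On scale-free Chung--Lu networks with degree exponent in $(2,3)$, investments vanish for every fixed $p>0$, although optimal investments do not. On supercritical Erd\H{o}s--R\'enyi networks of large constant mean degree, with $\alpha<3$, the transition runs backwards: agents under-invest when the giant is small and over-invest when it is large.

The vertex-transitive case also needs revision, since the formula of \cite{WFOT} can prescribe a strictly dominated investment. Theorem~\ref{thm:vt} gives the limit of the symmetric equilibria when the expected number of documents per agent diverges. Between the arms race and free riding there is then a whole range in which selfish investments are asymptotically optimal.

Section~\ref{sec:model} recalls the game, and Section~\ref{sec:diss} establishes the properties of dissemination that we need. Section~\ref{sec:sec} studies the optimum and the equilibria, which are compared in Section~\ref{sec:disc}. Section~\ref{sec:conc} concludes. The Appendix contains the percolation estimates and the proofs of Theorems~\ref{thm:main} and~\ref{thm:vt}.

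\section{Dissemination model and security game}\label{sec:model}

The model is that of \cite{WFOT}. The agents are the nodes $V=\{1,\dots,n\}$ of an undirected network $\G$ with maximum degree $d_{\max}$. We do not require $\G$ to be connected.

\paragraph{Dissemination model.}
The transmission network $\T$ retains each edge of $\G$ independently with probability $p$. Let $C_i$ be the component of $i$ in $\T$. Each agent owns a document, which spreads through her component in a separate copy of $\T$. We write
\[
P_{ij}=\PP\{j\in C_i\},\qquad D_i=\sum_jP_{ij}=\E|C_i|,\qquad \Delta=\max_iD_i .
\]
Thus $D_i$ is the expected number of documents held by $i$.

\paragraph{Defense model.}
Agent $i$ chooses $q_i\in[0,1]$ at cost $c(q_i)=\alpha q_i^2/2$, and an attack on her fails with probability $q_i$. We call $v_i=(1-q_i)D_i$ her \emph{exposure} and often treat it as her action. Put $M=\max_jv_j$ and $M_{-i}=\max_{j\ne i}v_j$.

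\paragraph{Attack model.}
After observing the investments, the attacker draws his target from the probability vector $\mathbf a$ that maximizes $\sum_i(a_iv_i-\omega a_i^2/2)$. By \cite[Proposition 3]{WFOT},
\begin{equation}\label{eq:attack}
a_i=\frac{(v_i-t)_+}{\omega},\qquad\text{where } t \text{ solves }\sum_i(v_i-t)_+=\omega .
\end{equation}
The threshold $t$ is nondecreasing in each exposure, and $M-\omega\le t<M$. Let
\[
A=\{i:v_i>t\},\qquad \bar A=\{i:v_i\ge t\}.
\]
All exposures that leave an agent outside $A$ produce the same $t$ and $\mathbf a$.

\paragraph{Problem summary.}
The reward of agent $i$ is
\[
\Pi_i=1-\sum_ja_j(1-q_j)P_{ij}-c(q_i).
\]
A \emph{social optimum} $\mathbf q^O$ maximizes $\sum_i\Pi_i$, that is, it minimizes $\sum_ja_jv_j+\sum_jc(q_j)$. An \emph{equilibrium} is a Nash equilibrium among the agents, possibly mixed; the attacker sees the realized investments. Rewards are continuous, so equilibria exist by Glicksberg's fixed point theorem \cite{Glicksberg}. On a vertex-transitive network the same theorem yields a \emph{symmetric} equilibrium, in which all agents use the same distribution. Every point in the support of an equilibrium strategy is a best reply. We write $\PP_i$ and $\E_i$ when $v_i$ is fixed and the other agents follow the equilibrium.

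Throughout, $\alpha>1$ and $\omega>0$ are fixed, and
\[
\tau=1-\frac1\alpha,\qquad \bar q=\sqrt{1-\tau^2},\qquad b=\frac{1-\bar q}{2}.
\]
Note that $1/\alpha<\bar q<1$ and $0<2b<\tau$. We set $W=\{j:D_j\ge b\Delta\}$.

Limits refer to a sequence of networks with $n\to\infty$, where $p$ may depend on $n$, and to an arbitrary sequence of equilibria. We write $\mathbf q\simeq\mathbf r$ if $\frac1n\sum_i\E|q_i-r_i|\to0$. There are \emph{over-investments} if $\frac1n\sum_i(\E q_i-q_i^O)$ has a positive lower limit, and \emph{under-investments} if it has a negative upper limit. Statements about a random network hold outside a set of networks of vanishing probability.

\paragraph{Relation with the literature on security games and contests.}
The attacker who pays for precision comes from Acemoglu, Malekian and Ozdaglar \cite{AMO}. For an attacker who targets at no cost, Bachrach, Draief and Goyal \cite{BDG} proved over-protection in a contagion model. The failure of pure equilibria against such an attacker is known from weakest-target games \cite{GCC,JGCC} and from Lou, Smith and Vorobeychik \cite{LSV}. The latter also observed numerically that decentralized defense can be nearly optimal under strong interdependence. Large random networks have been analyzed under non-strategic attacks \cite{La,LM}.

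Our equilibria resemble all-pay contests with a single loser \cite{Siegel}, in which the players care about who loses \cite{KK}. The differential equation in Appendix~\ref{app:vt} is an indifference condition of the kind used for contests with spillovers \cite{BKV}. Those results do not apply directly to the present game. The smoothing in \eqref{eq:attack} acts on a scale $\omega$ that is negligible compared with $\Delta$, and yet it decides between the two cases of Theorem~\ref{thm:main}.

\section{Information dissemination and stakes}\label{sec:diss}

Define the \emph{stake} of $i$ against $j$ as
\[
g_{ij}=1-P_{ij}D_i/D_j .
\]
Maximizing $\Pi_i$ is the same as minimizing the loss
\begin{equation}\label{eq:loss}
\ell_i=D_i(1-\Pi_i)=B_i+D_i\,c(1-v_i/D_i),\qquad B_i=\sum_ja_jv_j(1-g_{ij}).
\end{equation}
Since $g_{ii}=0$, the stake is the fraction of her damage that $i$ avoids by diverting an attack to an equally exposed agent $j$.

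\begin{proposition}[Stakes]\label{prop:stakes}
On every network,
\[
0\le \E\big[|C_j|\,;\,i\notin C_j\big]\le D_jg_{ij}\le D_j
\qquad\text{and}\qquad
\max\{g_{ij},g_{ji}\}\ge1-P_{ij}.
\]
\end{proposition}
\begin{proof}
By Harris' inequality \cite{Harris}, increasing functions of $\T$ are nonnegatively correlated. Hence $\E[|C_j|;i\in C_j]=\E[|C_i|;j\in C_i]\ge P_{ij}D_i$, which gives the first claim. The second follows from $D_jg_{ij}+D_ig_{ji}=(1-P_{ij})(D_i+D_j)$.
\end{proof}

\begin{definition}[Giant component]\label{def:giant}
A sequence of networks \emph{has a giant} if there are a constant $\nu\in(0,1)$ and $L=n^{o(1)}$ such that, with probability at least $1-n^{-2}$, one component of $\T$ has at least $\nu n$ nodes and all others have at most $L$ nodes. We then set
\[
\theta_i=\PP\{|C_i|\ge\nu n\},\qquad \eta_i=1-\theta_i,\qquad m=\sum_i\theta_i .
\]
\end{definition}

We may assume $L\ge\log^2n$, and we put $R=L^3=n^{o(1)}$. The next result says that an agent who is almost surely in the giant has low stakes against all of $W$. Any other agent has high stakes against all but a few members of $W$.

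\begin{proposition}[Stakes in the presence of a giant]\label{prop:giant}
If the networks have a giant, then for large $n$ and uniformly in $i,j$:
\begin{enumerate}
\item[(a)] $D_j=\theta_jm+O(R)$, $m\ge\nu n/2$ and $\Delta\ge\nu m$;
\item[(b)] $\Delta g_{ij}=O(n\eta_i+R\eta_j+1/n)$ for $j\in W$;
\item[(c)] $g_{ij}\ge\nu(\eta_i-\eta_j)$;
\item[(d)] with $\nu'=b\nu^2/4$, there is $K=O(R)$ such that the set
\[
N_i(\xi)=\{j\in W:g_{ij}<\nu'\xi\}
\]
has at most $K$ elements whenever $1/n\le\xi\le\eta_i$.
\end{enumerate}
\end{proposition}

This proposition and the next two examples are proved in Appendix~\ref{app:perc}.

\begin{example}[Erd\H{o}s--R\'enyi network]\label{ex:er}
Let $\G=G(n,d/n)$, with $d$ and $p$ fixed and $\lambda=dp>1$. Let $\vartheta=\vartheta(\lambda)$ be the positive root of $1-\vartheta=e^{-\lambda\vartheta}$. These networks have a giant, and $\max_i\theta_i\to1$. If $p<1$, then $(1-p)^{d_{\max}}=n^{-o(1)}$. If $\lambda(1-p)>1$, then
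\begin{equation}\label{eq:var}
\frac1n\sum_i(\theta_i-\vartheta)^2\le\vartheta(\lambda)-\vartheta(\lambda(1-p))+o(1).
\end{equation}
\end{example}

\begin{example}[Scale-free network]\label{ex:sf}
Fix $\beta\in(1/2,1)$, put $w_i=(n/i)^\beta$, and link $i$ and $j$ independently with probability $\min\{1,w_iw_j/n\}$. This is the Chung--Lu model \cite{CL} with degree exponent $1+1/\beta\in(2,3)$. For every fixed $p\in(0,1]$ these networks have a giant, and $n^{1-o(1)}$ agents have $\eta_i\le n^{-2}$.
\end{example}

\section{Security under strategic attacks}\label{sec:sec}

\subsection{Incentives of a single agent}

\begin{proposition}[Dominated investments]\label{prop:dom}
Every investment above $\bar q$ is strictly dominated by $1/\alpha$. Hence in equilibrium $v_i\ge2bD_i$ for all $i$. If $b\Delta\ge\omega$, then also $t\ge b\Delta$ and $\bar A\subseteq W$.
\end{proposition}
\begin{proof}
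Lowering $q_i$ to $1/\alpha$ does not increase any $a_j$ with $j\ne i$, so it raises the probability that $i$ loses her document by at most $\tau$. It saves more than $c(\bar q)-c(1/\alpha)=\tau$. The last claim follows from $t\ge M-\omega\ge2b\Delta-\omega$.
\end{proof}

\begin{example}[Ring network]\label{ex:ring}
For vertex-transitive networks, where $D_i=D$, Theorem 4 of \cite{WFOT} states that it is an equilibrium for everybody to invest
\begin{equation}\label{eq:old}
q^\circ=\frac{(n-D)D+\omega}{(n-D)D+\alpha n\omega}.
\end{equation}
On a ring with $p=0.9$, $\alpha=2$ and $\omega=1$, we have $D\to19$ and $q^\circ\to19/21>\sqrt3/2=\bar q$. So $q^\circ$ is strictly dominated on large rings. The concavity argument in \cite{WFOT} holds while the set $A$ stays fixed, but rewards have kinks where $A$ changes.
\end{example}

Because of these kinks we use one-sided conditions. For $U\ni i$, put
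\[
J_i(U)=a_i+\frac1{\omega|U|}\sum_{j\in U}\big(v_i-(1-g_{ij})v_j\big).
\]
If $A\subseteq U\subseteq\bar A$, then \eqref{eq:attack} gives
\begin{equation}\label{eq:J}
J_i(U)=2a_i-\frac1{|U|}+\frac1{\omega|U|}\sum_{j\in U}v_jg_{ij}\ \ge-1 .
\end{equation}

\begin{proposition}[Marginal conditions]\label{prop:foc}
In equilibrium, at every support point of agent $i$,
\begin{align}
\alpha q_i&\ge\E_i\big[J_i(\bar A)\,;\,i\in A\big],\label{eq:down}\\
\alpha q_i&\le\E_i\Big[2a_i+\frac1\omega\one_{\{i\in\bar A\}}\max_{j\in A}v_jg_{ij}\Big].\label{eq:up}
\end{align}
Moreover, at any profile, lowering $v_i$ by any amount raises $B_i$ by at most $\omega$.
\end{proposition}
\begin{proof}
While the set of attacked agents is $U\ni i$, we have $\partial a_j/\partial v_i=(\one_{\{j=i\}}-1/|U|)/\omega$ for $j\in U$, so $\partial B_i/\partial v_i=J_i(U)$. The left derivative of $B_i$ is therefore $J_i(\bar A)$ if $i\in A$, and zero otherwise. The right derivative is $J_i(A\cup\{i\})$ if $i\in\bar A$, and zero otherwise. The cost term in \eqref{eq:loss} has derivative $-\alpha q_i$. As $B_i$ is Lipschitz, one-sided derivatives commute with $\E_i$. Since $v_i>0$, optimality gives \eqref{eq:down}. It gives \eqref{eq:up} when $q_i>0$, and \eqref{eq:up} is trivial when $q_i=0$.

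For the last claim we may assume $i\in A$, so that all exposures are at most $v_i+\omega$. Lowering $v_i$ moves attack probability from $i$ to others. Each unit moved removes $v_i$ from $B_i$ and adds at most $v_i+\omega$, while the probability that stays on $i$ contributes less than before.
\end{proof}

\begin{proposition}[High and low stakes]\label{prop:two}
The following hold in every equilibrium.
\begin{enumerate}
\item[(a)] If $D_i=D$ for all $i$ and $g_{ij}\ge g$ for all $i\ne j$, then almost surely $q_i\ge\min\{1/\alpha,\ gD/(gD+\alpha\omega)\}$ for all $i$.
\item[(b)] Let $b\Delta\ge\omega$, let $h$ satisfy $g_{hj}\le g$ for all $j\in W$, and put $\rho=\omega+g\Delta$. Then almost surely $q_h\le1/\alpha+\sqrt{2\rho/(\alpha D_h)}$. The support of $v_h$ has diameter at most $\sqrt{8\rho\Delta/\alpha}$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Consider the largest exposure in any support, and let it belong to $i$. At this point $i\in A$ and $a_i\ge1/|\bar A|$, so
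\[
J_i(\bar A)\ge\frac1{|\bar A|}+\Big(1-\frac1{|\bar A|}\Big)\frac{gv_i}\omega\ge\min\Big\{1,\frac{gD(1-q_i)}\omega\Big\}.
\]
Now apply \eqref{eq:down}.

(b) For $v_h$ at or above the bottom of its support, $A\subseteq W$, and hence $M-\rho\le B_h\le M$. On that range $f-\rho\le\E_h\ell_h\le f$, where
\[
f(x)=\E\max\{x,M_{-h}\}+D_h\,c(1-x/D_h).
\]
Support points therefore minimize $f$ on that range up to an error $\rho$. If $q_h>1/\alpha$, then
\[
\rho\ge f(v_h)-f(\tau D_h)\ge D_h\big(c(q_h)-c(\tfrac1\alpha)-(q_h-\tfrac1\alpha)\big)=\tfrac\alpha2D_h(q_h-\tfrac1\alpha)^2 .
\]
Finally, $f$ is strongly convex with modulus $\alpha/D_h$. Comparing two support points $x,x'$ with their midpoint gives $\alpha(x-x')^2/(8D_h)\le\rho$.
\end{proof}

\subsection{Investments on arbitrary networks}

The cheapest way to keep all exposures at most $T$ is the \emph{cap profile}
\[
r_i(T)=(1-T/D_i)_+ .
\]
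The function $F(T)=\alpha\sum_ir_i(T)/D_i$ decreases strictly on $[0,\Delta]$, from $F(0)\ge\alpha$ to $0$. Let $T^O$ be the solution of $F(T^O)=1$.

\begin{theorem}[Social optimum]\label{thm:opt}
On every network, every social optimum satisfies
\[
\sum_i\big(q_i^O-r_i(T^O)\big)^2\le2\omega/\alpha .
\]
Moreover, $T^O\ge\tau\Delta^2/n$.
\end{theorem}
\begin{proof}
Write $r_i=r_i(T^O)$. The weights $\alpha r_i/D_i$ sum to one, so every profile has
\[
M\ge\sum_i\frac{\alpha r_i}{D_i}v_i=T^O-\alpha\sum_ir_i(q_i-r_i).
\]
It follows that $M+\sum_ic(q_i)\ge T^O+\sum_ic(r_i)+\frac\alpha2\sum_i(q_i-r_i)^2$. Since $M-\omega\le\sum_ja_jv_j\le M$, comparing $\mathbf q^O$ with $\mathbf r$ proves the first claim.

If $D_h=\Delta$, then $D_j\ge P_{hj}\Delta$ by Proposition~\ref{prop:stakes}, and so $\sum_jD_j\ge\Delta^2$. Therefore $1=F(T^O)\ge\alpha\Delta^{-2}\sum_j(D_j-T^O)\ge\alpha(1-nT^O/\Delta^2)$.
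\end{proof}

\begin{theorem}[Equilibria are close to cap profiles]\label{thm:cap}
Consider any equilibrium on a network with $b\Delta\ge\omega$. Let $\delta\in(0,1)$ and let $T$ satisfy $\PP\{M<T\}\le\delta\le\PP\{M\le T\}$. Then
\[
\frac1n\sum_i\E|q_i-r_i(T)|\le\sqrt2\,\delta^{1/4}+\frac{\omega}{b\Delta}+\frac{1+\log(1/\delta)}n .
\]
\end{theorem}
\begin{proof}
By independence $\prod_i\PP\{v_i\le T\}\ge\delta$, so $\sum_i\PP\{q_i<r_i(T)\}\le\log(1/\delta)$.

For $i\ne j$ we have $\PP\{M_{-i}<T\}\PP\{M_{-j}<T\}\le\PP\{M<T\}\le\delta$. Hence all agents but at most one satisfy $\PP\{M_{-i}<T\}\le\sqrt\delta$. Suppose that such an agent has a support point $q_i>r:=r_i(T-\omega)$. When $M_{-i}\ge T$, she is outside $A$ under both $q_i$ and $r$. Optimality gives $c(q_i)-c(r)\le\sqrt\delta$, so $q_i-r\le\sqrt2\,\delta^{1/4}$. Finally, $T-\omega\ge b\Delta$ implies $r-r_i(T)\le\omega/(b\Delta)$.
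\end{proof}

Letting first $n\to\infty$ and then $\delta\to0$ gives the following consequence.

\begin{corollary}\label{cor:cap}
If $\Delta\to\infty$ and $M/\Delta$ converges in distribution to a law whose support has minimum $x_0$, then $\mathbf q\simeq\mathbf r(x_0\Delta)$.
\end{corollary}

Cap profiles are ordered. So when $\Delta\to\infty$, an equilibrium cannot have one positive fraction of the agents over-investing by a fixed amount and another under-investing by a fixed amount. It remains to locate the cap.

\subsection{Equilibrium investments on large networks}

\begin{theorem}[Equilibria on networks with a giant]\label{thm:main}
Suppose that the networks have a giant. The following statements hold for every sequence of equilibria, pure or mixed.
\begin{enumerate}
\item[(a)] Suppose that $(1-p)^{d_{\max}}\ge n^{-s}$ for some fixed $s<1$. Then $\PP\{M>(\tau+\delta)\Delta\}\to0$ for every $\delta>0$. If in addition $\max_i\theta_i\to1$, then $M/\Delta\to\tau$ in probability and
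\begin{equation}\label{eq:main}
\mathbf q\simeq\Big(\big(1-\tau/\theta_i\big)_+\Big)_{i\in V},
\end{equation}
where the entry is zero when $\theta_i=0$.
\item[(b)] Suppose that $k=k(n)\ge1$ agents satisfy $\eta_i=o(1/n)$ uniformly. Then almost surely
\[
\max_{i\in V}q_i\le\frac2{\alpha k}+o(1).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}, and the mechanism is as follows. An agent with $\theta_i$ near one loses her document in almost every large breach, wherever it occurs. She faces a weakest-link problem, does not invest much more than $1/\alpha$, and thereby sets a ceiling for everybody else. In case (a) her stakes are small, but much larger than $\omega/\Delta$. Diverting the attack is then still worth its cost, and competition pushes investments up to the ceiling. In case (b) the $k$ agents gain almost nothing by diverting the attack, so they free-ride on each other.

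For vertex-transitive networks, define $\kappa(\gamma)$ for $\gamma\in(0,1]$ as the root in $(0,1)$ of
\begin{equation}\label{eq:kappa}
(1-\kappa)(1+\kappa/\gamma)^\gamma=\tau^{1+\gamma}.
\end{equation}
The left side decreases strictly from $1$ to $0$, so the root is unique. It exceeds $1/\alpha$, it equals $\bar q$ at $\gamma=1$, and it extends continuously to $\kappa(0)=1/\alpha$.

\begin{theorem}[Equilibria on vertex-transitive networks]\label{thm:vt}
Consider vertex-transitive networks with $D\to\infty$, and let $q^\circ$ be given by \eqref{eq:old}. In every sequence of symmetric equilibria,
\[
q_i-\min\{q^\circ,\ \kappa(1-D/n)\}\to0\quad\text{in probability.}
\]
\end{theorem}

The proof is in Appendix~\ref{app:vt}. This theorem does not assume a giant.

\section{Discussion}\label{sec:disc}

We now compare equilibria with the optimum. For $x\in[0,1]$, put
\[
\psi(x)=\frac{\alpha(x-\tau)_+}{x^2}-x,\qquad\psi(0)=0 .
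\]
This function is Lipschitz. For $x\ge\tau$ it equals $(1-x)(1+x+x^2-\alpha)/x^2$. For $0<x<\tau$ it is negative, and there $1+x+x^2<1/(1-x)<\alpha$. Thus on $(0,1)$ it has the sign of $1+x+x^2-\alpha$.

\begin{theorem}[Over- and under-investments]\label{thm:comp}
\leavevmode
\begin{enumerate}
\item Under all the assumptions of Theorem~\ref{thm:main}(a), let $\Psi=\frac1n\sum_i\psi(\theta_i)$. There are over-investments if $\liminf\Psi>0$ and under-investments if $\limsup\Psi<0$.
\item Under the assumptions of Theorem~\ref{thm:main}(b) with $k\to\infty$, all investments vanish and there are under-investments. This applies to Example~\ref{ex:sf} for every fixed $p>0$.
\item Fix $\lambda>1$ and let $\vartheta=\vartheta(\lambda)$. For every sufficiently large constant $d$, the networks $G(n,d/n)$ with $p=\lambda/d$ have under-investments if $1+\vartheta+\vartheta^2<\alpha$, and over-investments if $1+\vartheta+\vartheta^2>\alpha$.
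\item On vertex-transitive networks with $D\to\infty$, symmetric equilibria have over-investments if $\limsup D/n<1$, and under-investments if $\limsup(n-D)<\omega/\tau$. They satisfy $\mathbf q\simeq\mathbf q^O$ if $D/n\to1$ and $\liminf(n-D)\ge\omega/\tau$.
\item On vertex-transitive networks with $D/n\to1$ and $n(1-p)^{d_{\max}}\to\infty$, all equilibria satisfy $\mathbf q\simeq\mathbf q^O$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:opt} gives $\mathbf q^O\simeq\mathbf r(T^O)$, and shows that $T^O$ is of order $n$ when there is a giant. For $0<T_1\le T_2$, only agents with $D_i>T_1$ contribute to $F(T_1)-F(T_2)$. Hence
\begin{equation}\label{eq:compare}
\sum_i\big(r_i(T_1)-r_i(T_2)\big)\ge\frac{T_1}\alpha\big(F(T_1)-F(T_2)\big).
\end{equation}
In item 1 we have $\mathbf q\simeq\mathbf r(\tau m)$, and Proposition~\ref{prop:giant}(a) gives $F(\tau m)-1=n\Psi/m+o(1)$. Apply \eqref{eq:compare} to $\tau m$ and $T^O$. For item 2, apply it to $T^O$ and $\Delta$ to get $\sum_ir_i(T^O)\ge T^O/\alpha$. Item 3 follows from item 1, because by \eqref{eq:var} the upper limit of $|\Psi-\psi(\vartheta)|$ tends to zero as $d\to\infty$.

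On vertex-transitive networks $r_i(T^O)=D/(\alpha n)$. When $D/n\to1$ we have $q^\circ=(n-D)/(n-D+\alpha\omega)+o(1)$, and when $\limsup D/n<1$ we have $q^\circ\to1$. Item 4 now follows from Theorem~\ref{thm:vt}. In item 5, $g_{ij}=1-P_{ij}\ge(1-p)^{d_{\max}}$ for $i\ne j$. Averaging $1-P_{ij}\le(1-P_{il})+(1-P_{lj})$ over $l$ gives $g_{ij}\le2(1-D/n)$. The two parts of Proposition~\ref{prop:two} then give $q_i=1/\alpha+o(1)$.
\end{proof}

Three consequences deserve comment.

\begin{enumerate}
\item \emph{The transition need not be unique.} Let $\alpha<3$ and choose $\lambda_1<\lambda_2$ on either side of the threshold in item 3. For $\alpha=2$ this threshold is $\vartheta=(\sqrt5-1)/2$. On $G(n,d/n)$ with $d$ large, there are over-investments at $p=0$, by Proposition~\ref{prop:two}(a) and Theorem~\ref{thm:opt}. There are under-investments at $p=\lambda_1/d$, over-investments at $p=\lambda_2/d$, and under-investments at $p=1$ by item 2. The comparison thus changes sign at least three times, whichever equilibria are selected.

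\item \emph{A strategic attacker can make selfish agents efficient.} Item 5 covers complete networks with $np\to\infty$ and $p\le(1-\varepsilon)(\log n)/n$, for fixed $\varepsilon>0$. There all equilibrium investments tend to the optimal level $1/\alpha$. Formula \eqref{eq:old} would give the limit $1$, and a random attack gives the limit $0$ \cite[Theorem 1]{WFOT}.

\item \emph{The limit profile needs little knowledge of the topology.} The $i$th entry of \eqref{eq:main} depends only on $\alpha$ and $\theta_i$. Up to an error $n^{-2}$, $\theta_i$ is the probability that the agent's own document reaches more than $L$ agents, where $L=\log^2n$ in Example~\ref{ex:er}. This bears on the question about limited knowledge raised in \cite{WFOT}, although we do not analyze a game of incomplete information.
\end{enumerate}

\section{Conclusion}\label{sec:conc}

In the two regimes of Theorem~\ref{thm:main}, the level of security is decided by how reliably the best-connected agents take part in the giant component. The average amount of shared information does not determine whether security should be taxed or subsidized. Networks with little sharing can under-invest, and networks with much sharing can over-invest or be efficient.

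Several cases remain open. Theorem~\ref{thm:main} does not cover networks between its cases (a) and (b), and it gives only a one-sided bound when $\max_i\theta_i$ stays away from one. We have not located the cap on heterogeneous networks without a giant, nor treated $\alpha=1$. Finally, our conclusions are asymptotic. On Erd\H{o}s--R\'enyi networks they rely on the slow growth of the largest degrees, so convergence may be slow.

\appendix

\section{Information dissemination with a giant component}\label{app:perc}

\paragraph{Proof of Proposition~\ref{prop:giant}.}
Let $\CC=\{j:|C_j|\ge\nu n\}$ and $Z=|\CC|$, so that $\E Z=m$. Let $\sigma_{ij}$ be the covariance of the indicators of $i\in\CC$ and $j\in\CC$. It is nonnegative by Harris' inequality. We first show that
\begin{equation}\label{eq:cov}
\sum_j\sigma_{ij}\le3R\eta_i+2/n .
\end{equation}
Call $\T$ \emph{good} if it has the property in Definition~\ref{def:giant} and every node of degree at least $2L/p$ in $\G$ retains at least $L$ edges. By Chernoff's bound, $\T$ fails to be good with probability at most $n^{-2}+ne^{-L/4}\le2n^{-2}$.

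Form $\T'$ by resampling all edges of $\G$ that touch $C_i$, and define $Z'$ accordingly. Given the set $C_i$, the network $\T'$ has the unconditional law of $\T$. Hence
\[
\sum_j\sigma_{ij}=\eta_im-\E[Z;i\notin\CC]=\E[Z'-Z;i\notin\CC].
\]
Suppose that $\T$ is good and $i\notin\CC$. Then $C_i$ has at most $L$ nodes, each of degree below $2L/p$. The expected number of resampled edges present in $\T'$ is thus at most $2L^2$. A node counted by $Z'$ but not by $Z$ lies in $C_i$ or in a small component of $\T$ touched by one of these edges. So $\E[Z'-Z\mid\T]\le L+2L^3\le3R$, and \eqref{eq:cov} follows.

For good $\T$ we have $0\le|C_j|-Z\one_{\{j\in\CC\}}\le L\one_{\{j\notin\CC\}}$. With \eqref{eq:cov} this gives
\[
\theta_jm-2/n\le D_j\le\theta_jm+4R\eta_j+4/n .
\]
Also $m\ge\nu n(1-n^{-2})$ and $\Delta\ge\frac1n\sum_jD_j\ge\nu m$, which proves (a). Since $P_{ij}\ge\theta_i\theta_j-n^{-2}$,
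\[
D_jg_{ij}=D_j-P_{ij}D_i\le\theta_jm(1-\theta_i^2)+O(R\eta_j+1/n),
\]
which proves (b). By Proposition~\ref{prop:stakes} and $D_j\le n$,
\[
g_{ij}\ge\nu\,\PP\{j\in\CC,\ i\notin\CC\}=\nu(\theta_j\eta_i-\sigma_{ij}).
\]
The probability is at least $\eta_i-\eta_j$, which proves (c). By (a), $\theta_j\ge b\nu/2$ on $W$. So every $j\in N_i(\xi)$ has $\sigma_{ij}>b\nu\eta_i/4$, and (d) follows from \eqref{eq:cov}. \qed

\paragraph{A standard fact.}
For fixed $\lambda>1$, with probability $1-o(n^{-2})$ the graph $G(n,\lambda/n)$ has one component with at least $\vartheta n/2$ nodes and no other with more than $\log^2n$. We recall why the error is this small. A given node has a component of size $l$ with probability at most
\[
\PP\{\mathrm{Bin}(n-1,1-(1-\lambda/n)^l)=l-1\};
\]
see \cite[Chapter 11]{AS}. For small fixed $\varepsilon$, this is $e^{-\Omega(l)}$ when $l>\log^2n$ and $|l/n-\vartheta|\ge\varepsilon$, so we may exclude these sizes. Reveal the components one at a time. Until a large one appears, each of the first $\sqrt n$ is large with probability bounded away from zero. After it appears, the remaining graph is subcritical because $\lambda(1-\vartheta+\varepsilon)<1$, and the same binomial bound excludes a second large component.

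By Markov's inequality, an event of probability $o(n^{-2})$ under the joint law of $(\G,\T)$ has conditional probability at most $n^{-2}$ given $\G$, outside a set of networks of vanishing probability. We use this in both examples.

\paragraph{Proof of Example~\ref{ex:er}.}
Under the joint law, $\T$ is $G(n,\lambda/n)$. So the networks have a giant, and $m/n\to\vartheta$. The claim about $d_{\max}$ follows from $d_{\max}=o(\log n)$.

For fixed $l$, the number of nodes of degree $l$ in $\G$ is of order $n$ and concentrated around its mean. Such a node has uniformly chosen neighbors, so under the joint law it misses the giant with probability at most $(1-p\vartheta)^l+o(1)$. Markov's inequality gives $\PP\{\min_i\eta_i>\varepsilon\}\le(1-p\vartheta)^l/\varepsilon+o(1)$. As $l$ is arbitrary, $\max_i\theta_i\to1$ in probability.

For \eqref{eq:var}, draw $\T^1$ and $\T^2$ independently given $\G$, with giants $\CC^1$ and $\CC^2$. Then $\sum_i\theta_i(1-\theta_i)=\E[\,|\CC^2\setminus\CC^1|\mid\G]$. Given only $\T^1$, pairs are linked in $\T^2$ independently, each with probability at least $\lambda(1-p)/n$. So $\T^2$ can be coupled to contain a copy of $G(n,\lambda(1-p)/n)$ that is independent of $\T^1$. The giant of this copy is a uniformly random set of its size. Therefore
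\[
\frac1n\sum_i\theta_i(1-\theta_i)\ge(1-\vartheta)\,\vartheta(\lambda(1-p))-o(1).
\]
Together with $m/n\to\vartheta$, this gives \eqref{eq:var}. \qed

\paragraph{Proof of Example~\ref{ex:sf}.}
We work under the joint law and discard events of probability $o(n^{-2})$. Call the first $k=\lfloor n(\log n)^{-2/(2\beta-1)}\rfloor$ nodes the core. Two core nodes are linked in $\T$ with probability at least $p(\log^2n)/k$. A union bound over cuts shows that the core is connected in $\T$.

Any pair is linked in $\T$ with probability at least $p/n$. Put $L=(n/k)\log^2n$. A component of $\T$ restricted to the other nodes that has more than $L$ nodes fails to attach to the core with probability at most $e^{-p\log^2n}$. Hence all components of $\T$ except that of the core have at most $L$ nodes.

Finally, fix $\varepsilon\in(0,1)$ with $p\varepsilon^{1-2\beta}>1$. On the first $\varepsilon n$ nodes, $\T$ contains a supercritical Erd\H{o}s--R\'enyi graph. So $\T$ has a component of linear size, which must be that of the core. \qed

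\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The proof has three steps. We show that an attacked agent is rarely close to a rival against whom her stake is high, and then deduce (a) and (b). We take $n$ large, so that $t\ge b\Delta$ and $\bar A\subseteq W$ in equilibrium.

\medskip\noindent
{\bf Step 1.} Let $1/n\le\xi\le\eta_i$. If $\bar A\not\subseteq N_i(\xi)$, then at least a fraction $1/(K+1)$ of $\bar A$ lies outside $N_i(\xi)$. Each such agent $j$ has $v_jg_{ij}\ge b\Delta\nu'\xi$. By \eqref{eq:J} and \eqref{eq:down}, at every support point of $i$,
\begin{equation}\label{eq:rare}
\PP_i\{i\in A,\ \bar A\not\subseteq N_i(\xi)\}\le\pi(\xi):=\frac{(\alpha+1)\omega(K+1)}{b\nu'\Delta\xi}=O\Big(\frac R{n\xi}\Big).
\end{equation}

\medskip\noindent
{\bf Step 2: proof of (a).} Put $\xi=n^{-s}$, $N_i=N_i(\xi)$ and $\pi=\pi(\xi)\le n^{s-1+o(1)}$. Each node is isolated in $\T$ with probability at least $\xi$. So $\eta_i\ge\xi$, and $1-P_{ij}\ge\xi$ for $i\ne j$. By Proposition~\ref{prop:stakes},
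\begin{equation}\label{eq:asym}
j\in N_i\setminus\{i\}\quad\Longrightarrow\quad i\notin N_j .
\end{equation}

Say that $j$ \emph{leads} if at most $K$ agents $l$ have $v_l\ge v_j$. Call $j$ \emph{prominent} if she leads with probability at least $\sqrt\pi$. At most $K$ agents lead in any realization, so at most $K/\sqrt\pi$ agents are prominent.

Suppose that, for some $\delta>0$, $\PP\{M>(\tau+\delta)\Delta\}\ge\delta$ along a subsequence. Put $\varepsilon=\delta/4$. We can choose $u\ge(\tau+\delta)\Delta$ and a function $\chi$ with values in $[0,1]$, equal to $1$ above $u$ and to $0$ below $u$, such that
\[
\sum_i\E\chi(v_i)=\varepsilon .
\]
Fix an agent $i$ and a support point $v_i\ge u$. Then $i\in W$, so $i\in N_i$. Also $\alpha q_i\le\alpha(1-v_i/\Delta)\le1-\delta$. The integrand in \eqref{eq:down} is at least $1$ when $A=\{i\}$, and at least $-1$ always. Hence
\[
\PP_i\{A\ne\{i\}\}\ge\delta/2 .
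\]
If $A\ne\{i\}$, then one of four events occurs.
\begin{enumerate}
\item[(i)] $i\notin A$. Then another exposure exceeds $u$, which has probability at most $\varepsilon$.
\item[(ii)] $i\in A$ and $\bar A\not\subseteq N_i$. This has probability at most $\pi$.
\item[(iii)] $\bar A\subseteq N_i$, and $A$ contains some $j\ne i$ who is not prominent. Then $v_l<v_j$ for all $l\notin N_i$. This last event does not involve $v_i$ and implies that $j$ leads. Summing over $j\in N_i$, the probability is at most $K\sqrt\pi$.
\item[(iv)] $i\in A$, $\bar A\subseteq N_i$, and $A$ contains a prominent $j\ne i$. Call this event $\mathcal E_i$.
\end{enumerate}
At most $K$ of the events $\mathcal E_i$ occur together, because $\mathcal E_i$ forces $i\in A$ and $|A|\le K$. By \eqref{eq:asym}, each of them implies that some prominent $j$ has $j\in A$ and $\bar A\not\subseteq N_j$. Applying \eqref{eq:rare} to the prominent agents gives
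\[
\sum_i\PP(\mathcal E_i)\le K\cdot\frac K{\sqrt\pi}\cdot\pi=K^2\sqrt\pi .
\]
Now multiply $\delta/2\le\varepsilon+\pi+K\sqrt\pi+\PP_i(\mathcal E_i)$ by $\chi(v_i)$, take expectations and sum over $i$. We obtain
\[
\varepsilon\delta/2\le\varepsilon(\varepsilon+\pi+K\sqrt\pi)+K^2\sqrt\pi=\varepsilon\delta/4+o(1),
\]
a contradiction. This proves the first claim.

If $\eta_h\to0$ for some $h$, then Proposition~\ref{prop:giant} gives $D_h\sim\Delta\sim m$ and $\max_{j\in W}g_{hj}\to0$. By Proposition~\ref{prop:two}(b), $M\ge v_h\ge(\tau-o(1))\Delta$. So $M/\Delta\to\tau$ in probability, and $\mathbf q\simeq\mathbf r(\tau\Delta)$ by Corollary~\ref{cor:cap}. Since $D_i/\Delta=\theta_i+o(1)$ uniformly, this is \eqref{eq:main}.

\medskip\noindent
{\bf Step 3: proof of (b).} Among the $k$ agents, choose $h$ with $\E a_h\le1/k$. Now put $\xi=R^{-2}$ and $\pi=\pi(\xi)\le n^{-1+o(1)}$. Call $j$ \emph{peripheral} if $\eta_j\ge\xi$.

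By Proposition~\ref{prop:giant}, $D_h\sim\Delta$. Moreover, for $j\in W$ the quantity $\Delta g_{hj}$ is $O(R)$, and it is $o(1)$ if $j$ is not peripheral. Let $x^-$ and $x^+$ be the extreme points of the support of $v_h$, and put $u'=x^--\omega$. Propositions~\ref{prop:dom} and~\ref{prop:two}(b) give
\begin{equation}\label{eq:width}
u'\ge b\Delta,\qquad x^+-x^-=O(\sqrt{nR}).
\end{equation}
As long as $h$ follows her strategy, $t\ge u'$.

Let $\mathcal E$ be the event that $h\in\bar A$ and $A$ contains a peripheral agent. Averaging \eqref{eq:up} over $v_h$ yields
\begin{equation}\label{eq:hub}
\alpha\,\E q_h\le2/k+o(1)+O(R)\,\PP(\mathcal E).
\end{equation}
We claim that $\PP(\mathcal E)\le n^{-1/2+o(1)}$, and we may assume $\PP(\mathcal E)>0$. On $\mathcal E$, all exposures are at most $t+\omega\le x^++\omega$. Let $u$ be the largest support point of a peripheral agent that does not exceed $x^++\omega$, and let it belong to $j$. On $\mathcal E$ we have $u'\le t<u$. In particular $j\in W$, and so $j\in N:=N_j(\xi)$.

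By Proposition~\ref{prop:giant}(c) and $\nu'\le\nu/2$, every $l\in N$ has $\eta_l>\xi/2$. By the same inequality, $g_{lh}\ge\nu\xi/4$, so $h\notin N_l(\xi/2)$. Then \eqref{eq:rare} gives $\PP\{l\in A,\ h\in\bar A\}\le2\pi$ for every $l\in N$.

Let $t'$ and $A'$ be the threshold and the attacked set when $j$ plays $u'$. They depend only on the other agents, and $j\notin A'$. Define
\[
\mathcal F=\{t'<u,\ A'\cap N=\emptyset\}.
\]
If $\mathcal E$ occurs and $A\cap N=\emptyset$, then $j\notin A$, so $(t,A)=(t',A')$ and $\mathcal F$ occurs. Thus
\[
\PP(\mathcal E)\le\PP(\mathcal F)+2K\pi .
\]

Now let $j$ play $u$. On $\mathcal F$ we have $j\in A\subseteq A'\cup\{j\}$. By \eqref{eq:rare}, with probability at least $\PP(\mathcal F)-\pi$ both $\mathcal F$ and $\bar A\subseteq N$ hold. In that event $A=\{j\}$, $B_j=u$, and all other exposures are below $u$. A deviation to $u'$ then sends the whole attack to $A'\subseteq W\setminus N$, and lowers $B_j$ by at least $\nu'\xi u$. In every other event it raises $B_j$ by at most $\omega$, by Proposition~\ref{prop:foc}. It raises the cost term in \eqref{eq:loss} by at most $\alpha(u-u')$. Since $u$ is a best reply,
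\[
(\PP(\mathcal F)-\pi)\,\nu'\xi u\le\omega+\alpha(x^+-x^-+2\omega).
\]
With \eqref{eq:width} and $u\ge b\Delta$, this proves the claim.

By \eqref{eq:hub}, $\E q_h\le2/(\alpha k)+o(1)$. By \eqref{eq:width} the same bound holds on the whole support of $q_h$, so $u'\ge(1-2/(\alpha k)-o(1))\Delta$. An agent $i\ne h$ is never attacked at exposures up to $u'$, so she never plays below $\min\{D_i,u'\}$. Hence $q_i\le1-u'/\Delta\le2/(\alpha k)+o(1)$. \qed

\section{Proof of Theorem~\ref{thm:vt}}\label{app:vt}

In a symmetric equilibrium, $\E_i[a_jv_j]$ is the same for all $j\ne i$, whatever $v_i$ is. So expected losses do not change if every $g_{ij}$ with $j\ne i$ is replaced by the average
\[
g=\frac{n-D}{n-1}.
\]
We make this replacement. Propositions~\ref{prop:foc} and~\ref{prop:two} still apply, since their proofs use only \eqref{eq:loss}, $0\le g_{ij}\le1$ and the bounds of Proposition~\ref{prop:dom}. Note that $q^\circ=gD/(gD+\alpha\omega)+o(1)$. Passing to subsequences, we may assume $g\to\gamma$, and then also $1-D/n\to\gamma$.

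\medskip\noindent
{\bf Step 1: the case $\gamma=0$.} By Proposition~\ref{prop:two}, almost surely
\[
\min\Big\{\frac1\alpha,\frac{gD}{gD+\alpha\omega}\Big\}\le q_i\le\frac1\alpha+o(1).
\]
When $i\in\bar A$, all exposures are at most $v_i+\omega$. Averaging \eqref{eq:up} therefore gives
\[
\alpha\,\E q_i\le\frac2n+g+\frac{gD}\omega(1-\E q_i),
\]
so $\E q_i\le gD/(gD+\alpha\omega)+o(1)$. Thus the mean of $q_i$ exceeds its almost sure lower bound by $o(1)$, which proves the theorem in this case.

\medskip\noindent
{\bf Step 2: the limit loss for $\gamma>0$.} Now $q^\circ\to1$. Let $H_n$ be the distribution function of $Y_n=M_{-i}/D$, whose support is that of $v_i/D$. Along a subsequence, $Y_n$ converges in law to some $Y$ with distribution function $H$, and the equilibrium value of $\E\ell_i/D$ converges to some $\ell^*$. Let $[x_0,x_1]\subseteq[2b,1]$ be the convex hull of the support of $Y$. Define
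\[
\phi_n(x)=xH_n(x)+(1-g)\,\E[Y_n;Y_n>x]+c(1-x).
\]
At continuity points of $H$, this converges to
\[
\phi(x)=\gamma xH(x)+(1-\gamma)\,\E\max\{x,Y\}+c(1-x).
\]

Let $i$ play $xD$. If $\bar A=\{i\}$, then $Y_n<x$ and $B_i/D=x$. If $i\notin A$, then $Y_n>x$ and $B_i/D=(1-g)Y_n+O(1/D)$. Hence
\[
|\E_i\ell_i/D-\phi_n(x)|\le O(1/D)+\PP_i\{i\in A,\ |\bar A|\ge2\}.
\]
The last event forces $|Y_n-x|\le\omega/D$, so its probability vanishes at continuity points of $H$. As $\phi$ is right-continuous and jumps only upwards, $\phi\ge\ell^*$ on $[0,1]$.

At support points the same probability is $O(1/D)$, by \eqref{eq:J} and \eqref{eq:down}. So $\phi_n\le\ell^*+o(1)$ uniformly on the support. This bound extends to the convex hull of the support, because $\phi_n$ is convex on each gap and can only jump upwards at its right end. It follows that $\phi=\ell^*$ on $[x_0,x_1)$.

To include $x_1$, let $\varepsilon_n\to0$ so slowly that $H_n(x_1+\varepsilon_n)\to1$. Let $y_n$ be the largest support point not exceeding $x_1+\varepsilon_n$. Then $y_n\to x_1$ and $\phi_n(y_n)\to x_1+c(1-x_1)=\phi(x_1)$. Thus $\phi=\ell^*$ on $[x_0,x_1]$.

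\medskip\noindent
{\bf Step 3: identification of the limit.} An atom of $Y$ at $x$ would give $\phi(x-)<\ell^*$. So $H$ is continuous, $x_0<x_1$, $H(x_0)=0$ and $H(x_1)=1$. The identity $\phi=\ell^*$ shows that $H$ is continuously differentiable on $[x_0,x_1]$, with
\[
\gamma xH'(x)+H(x)=\alpha(1-x).
\]
Since $H'(x_1)\ge0$, we have $x_1\le\tau$. On $[x_1,1]$ we have $\phi(x)=x+c(1-x)$, whose unique minimizer is $\tau$. Hence $x_1=\tau$, and solving the differential equation gives
\[
H(x)=\frac\alpha{1+\gamma}\Big(1+\gamma-x-\gamma\tau\,(\tau/x)^{1/\gamma}\Big).
\]
The condition $H(x_0)=0$ is \eqref{eq:kappa} with $\kappa=1-x_0$. Finally, $M/D$ has distribution function $H_n^{n/(n-1)}$, which also converges to $H$. By Corollary~\ref{cor:cap} and symmetry, $q_i\to\kappa(\gamma)$ in probability. \qed

\end{document}
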